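# A Classification of Fixed-Parity Deterministic Gates with Any Number of Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Down and Mediano showed that XOR is the only non-constant function of two finite variables whose co-information with its inputs is never positive. We determine, for every $n\ge2$ and all finite alphabets of size at least two, the non-constant functions $f$ for which $I(X_1;\ldots;X_n;f(X_1,\ldots,X_n))$ keeps one sign over all joint distributions of the inputs. Up to relabelling, it is never positive for exactly five types of gate: the XOR of two bits, three types with three inputs, and the XOR of four bits. It is never negative exactly for the two-input gates whose fibres are rectangles and for the XOR of three bits. With five or more inputs both signs occur for every gate whose output depends on its input, even if the gate is noisy. The main step is an entropy inequality for five bits with even sum, proved by a maximum principle on supports.

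## I. Introduction

The co-information of several variables [1], [8] is the measure of their common intersection in Yeung's $I$-diagram [11], and it can have either sign. For three variables, Partial Information Decomposition interprets it as **redundancy** minus **synergy** [10]. A gate whose co-information is never positive is therefore synergistic because of its structure, whatever distribution is placed on its inputs.

Down and Mediano studied this property using their logarithmic decomposition of entropy [2]. They call a system **fixed-parity** when the sign of its co-information does not depend on the probabilities. Their main theorem [3, Theorem 32] states that XOR is the only negative fixed-parity system of the form $X,Y,f(X,Y)$. For the opposite sign, an inequality of Kaced, Romashchenko and Vereshchagin [6] gives $I(X;Y;f(X,Y))\ge0$ whenever the fibres of $f$ are rectangles. Jansma [5] has also studied higher-order interactions in logic gates. We know of no earlier classification of fixed-parity gates with more than two inputs.

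In the present work we classify the deterministic gates of either sign, for any number $n\ge 2$ of finite inputs. Throughout, every input has at least two symbols, and the inputs may have any joint distribution on the product of their alphabets. We find that fixed-parity gates exist with three and with four inputs, and that there are no non-constant ones with five or more. Two of our conclusions also hold without determinism. No non-trivial noisy gate with five or more inputs has fixed parity, and the non-trivial negative noisy gates with two inputs are exactly the noisy readings of XOR.

Background on the measure is collected in Appendix A, and the proofs are given in Appendix B.

**Example 1.** Let $Z=X_1\oplus\cdots\oplus X_n$. For independent fair bits, $I(X_1;\ldots;X_n;Z)=(-1)^{n+1}$ bits, so one might expect this sign for every input distribution. However, take $n=5$ and let the input be uniform on $11000$, $00110$ and $00001$. The co-information is then $\log_2(3/4)\approx-0.42$ bits, against $+1$ bit for fair inputs. We shall see that the expected sign is always correct for $n=2,3,4$, and for no larger $n$.

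Section II develops two tools for bounding the measure. Section III applies them to the XOR of three and four bits, and Section IV completes the classification.

## II. An Analytic Perspective on the Measure

We use natural logarithms and write $\varphi(x)=x\ln x$ and $x_+=\max(x,0)$. A finite outcome space $\Omega$ carries non-negative weights $p$, which need not sum to one, and $p(E)$ is the weight of $E\subseteq\Omega$. The measure of an atom with weights $p_1,\ldots,p_d$ is written $\mu(p_1,\ldots,p_d)$.

### A. Atoms as minima

Let $\xi_1,\xi_2,\ldots$ be independent exponential variables of mean one.

**Lemma 2.** *For $d\ge2$,*
$$\mu(p_1,\ldots,p_d)=(-1)^d\,\mathbb E\min_i\frac{p_i}{\xi_i}.$$

Describing such atoms by exponential arrival times is an idea from Li's Poisson decomposition [7], and we make no claim of novelty for this lemma. It recovers the sign rule of [2] and shows that $|\mu|$ is concave. Applied to XOR, it gives the following.

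**Lemma 3.** *Let $X,Y$ be bits with joint probabilities $p_1,\ldots,p_4$. Then*
$$I(X;Y;X\oplus Y)=-\mathbb E\min_{i\ne j}\Big(\frac{2p_i}{\xi_i}+\frac{p_j}{\xi_j}\Big).$$
*This is a convex function of $p$, and $I(X;Y;X\oplus Y;V)\le0$ for every finite variable $V$.*

When one of the four probabilities is zero, the convexity is a case of Vontobel's theorem on the Bethe entropy [9].

We will also need the function
$$K(\alpha,\beta;\sigma)=\varphi(\alpha+\beta+\sigma)-\varphi(\alpha+\sigma)-\varphi(\beta+\sigma)+\varphi(\sigma).$$
It equals $\mu(\alpha,\beta)+\mu(\alpha,\beta,\sigma)$, so Lemma 2 gives
$$K(\alpha,\beta;\sigma)=\mathbb E\Big(\min\Big(\frac{\alpha}{\xi_1},\frac{\beta}{\xi_2}\Big)-\frac{\sigma}{\xi_3}\Big)_+.\tag{1}$$
In particular, $K$ vanishes when $\alpha\beta=0$ and is non-increasing in $\sigma$. For a vector $u=(\alpha,\beta)$ we write $K(u;\sigma)$.

**Lemma 4.** *For $u,v,w\in[0,\infty)^2$ and $\sigma\ge0$, the quantity*
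$$\begin{aligned}\Lambda(u,v,w;\sigma)={}&K(u+v+w;\sigma)+K(u;\sigma)+K(v;\sigma)+K(w;\sigma)\\&-K(u+v;\sigma)-K(u+w;\sigma)-K(v+w;\sigma)\end{aligned}$$
*is non-positive.*

This is an entropic form of Hlawka's inequality [4]. Its proof uses the tool we introduce next.

### B. The index of a support

**Definition 5.** A **balanced expression** on $\Omega$ is a function
$$\Psi(p)=\sum_{E\subseteq\Omega}\alpha_E\,\varphi(p(E)),\qquad\text{where }\sum_{E\ni\omega}\alpha_E=0\text{ for every }\omega\in\Omega.$$
Its **index** at a non-empty set $W\subseteq\Omega$ is
$$\chi(W)=-\sum_{E\cap W\neq\varnothing}\alpha_E.$$

Balanced expressions are homogeneous of degree one and vanish at point masses. Atoms and co-informations are balanced. So is $K(\alpha,\beta;\sigma)$ when its arguments are the weights of three disjoint sets. Its index is $1$ if $W$ meets the first two sets and misses the third, and is $0$ otherwise.

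**Lemma 6.** *Let $\Psi$ be balanced, let $p$ be a probability distribution with support $W$, and let $\delta_\omega$ be the point mass at $\omega$. Then*
$$\sum_{\omega\in W}p_\omega\,\frac{d^2}{d\tau^2}\Psi\big(p+\tau(\delta_\omega-p)\big)\Big|_{\tau=0}=-\chi(W).\tag{2}$$
*If $\Psi=I(Y_1;\ldots;Y_m)$ has ideal $J$, and $N_T(W)$ is the number of values taken by $(Y_i)_{i\in T}$ on $W$, with $N_\varnothing=1$, then*
$$\chi(W)=\sum_{T\subseteq\{1,\ldots,m\}}(-1)^{|T|+1}N_T(W)=\sum_{S\in J,\ S\subseteq W}(-1)^{|S|}.\tag{3}$$

Thus an average of second derivatives can be computed by counting, without knowing the probabilities. The operator in (2) is a multiple of the Wright–Fisher diffusion generator, and the classical proof of the weak maximum principle gives the next result.

**Theorem 7 (Maximum principle).** *Let $\Psi$ be a balanced expression.*

1. *If $\Psi(p)\le0$ whenever the support of $p$ has positive index, then $\Psi(p)\le0$ for all $p$.*
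2. *If $\Psi(p)\le0$ for all $p$, then $\Psi(p)<0$ whenever the support of $p$ has negative index.*

## III. Inequalities for XOR Gates

The inputs and output of an XOR gate together form a binary word of even weight. We state both inequalities in this symmetric form.

**Theorem 8.** *If bits $X_1,\ldots,X_4$ satisfy $X_1\oplus\cdots\oplus X_4=0$, then $I(X_1;\ldots;X_4)\ge0$. That is,*
$$\sum_{i<j}H(X_i,X_j)\le\sum_iH(X_i)+3H(X_1,\ldots,X_4).$$
*The inequality is strict if all eight even words have positive probability.*

Here Theorem 7 leaves a single type of support, on which the co-information is a mutual information. The next case requires considerably more work.

**Theorem 9.** *If bits $X_1,\ldots,X_5$ satisfy $X_1\oplus\cdots\oplus X_5=0$, then $I(X_1;\ldots;X_5)\le0$. That is,*
$$\sum_iH(X_i)+\sum_{i<j<k}H(X_i,X_j,X_k)\le\sum_{i<j}H(X_i,X_j)+4H(X_1,\ldots,X_5).$$
*The inequality is strict if all sixteen even words have positive probability.*

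**Remark 10.** Neither result follows from the sufficient condition of *strong* fixed parity in [3, Theorem 29]. That condition writes the co-information as a sum of terms $\pm\mu(\langle g\rangle)$ which all have the same sign. The index of $\mu(\langle g\rangle)$ is $(-1)^{|g|}$ at $W=g$ and zero elsewhere. Strongly even ideals therefore have $\chi\ge0$ everywhere, and strongly odd ideals have $\chi\le0$ everywhere. In Theorem 8, however, $\chi(\{0000,0011,1100,1111\})=-1$, and in Theorem 9, $\chi(\{x:x_4=x_5\})=3$.

## IV. Fixed-Parity Gates

**Definition 11.** Let $n\ge2$, and let $\mathcal X_1,\ldots,\mathcal X_n$ be finite sets with at least two elements each. A **gate** is a channel $Q(z\mid x)$ from $\Omega=\mathcal X_1\times\cdots\times\mathcal X_n$ to a finite set, with input $(X_1,\ldots,X_n)$ and output $Z$. It is **trivial** if all its rows $Q(\cdot\mid x)$ are equal, and **deterministic** if $Z=f(X_1,\ldots,X_n)$.

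The gate is **negative** if $I(X_1;\ldots;X_n;Z)\le0$ for every distribution on $\Omega$, and **positive** if the reverse inequality always holds. In either case it has **fixed parity**.

By continuity, the definition is unchanged if only distributions of full support are allowed.

To exclude a gate we concentrate the probability on one generator of an ideal, as in [3, Theorem 31], but we use the ideal of the inputs alone. Call $S\subseteq\Omega$ an **input generator** if every $X_i$ is non-constant on $S$ and no proper subset of $S$ has this property.

**Lemma 12.** *If the rows of $Q$ are not all equal on an input generator $S$, then*
$$(-1)^{|S|}\,I(X_1;\ldots;X_n;Z)>0$$
*for every input distribution with support $S$.*

The rows of a negative gate must therefore agree on each input generator of even size, and those of a positive gate on each input generator of odd size. These conditions are very restrictive.

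**Proposition 13.** *Suppose that the rows of a non-trivial gate agree on each input generator of size $d$.*

1. *If $d=2$, the rows depend only on the binary inputs, and are unchanged when all of these are flipped.*
2. *If $3\le d\le n$, then $n=d$, every input is binary, and the rows depend only on $x_1\oplus\cdots\oplus x_n$.*

Our first consequence allows noise.

**Theorem 14.** *Let $Q$ be a non-trivial gate, not necessarily deterministic.*

1. *If $n\ge4$, it is not positive. If $n\ge5$, it is not negative either.*
2. *If $n=2$, it is negative if and only if both inputs are binary and $Q(\cdot\mid x_1,x_2)$ depends only on $x_1\oplus x_2$.*

For deterministic gates we obtain the complete list.

**Theorem 15 (Classification).** *Let $Z=f(X_1,\ldots,X_n)$ be a non-constant deterministic gate. Up to reordering the inputs and relabelling the symbols of each variable, it is negative if and only if it is one of the following.*

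| Type | $n$ | Inputs | Output $Z$ |
|---|---|---|---|
| N1 | 2 | binary | $X_1\oplus X_2$ |
| N2 | 3 | $X_1,X_2$ binary, $X_3$ arbitrary | $X_1\oplus X_2$ |
| N3 | 3 | binary | $\ast$ if $X_1=X_2$, and $X_1\oplus X_3$ otherwise |
| N4 | 3 | binary | $(X_1\oplus X_2,\ X_1\oplus X_3)$ |
| N5 | 4 | binary | $X_1\oplus X_2\oplus X_3\oplus X_4$ |

*Here $\ast$ is a third symbol. The gate is positive if and only if it is one of the following.*

| Type | $n$ | Inputs | Output $Z$ |
|---|---|---|---|
| P1 | 2 | arbitrary | any $f$ whose fibres are rectangles $A\times B$ |
| P2 | 3 | binary | $X_1\oplus X_2\oplus X_3$ |

The negative case with $n=2$ is the theorem of [3], and the sufficiency of P1 is due to [6]. We can also say which gates are strictly negative.

**Corollary 16.** *A deterministic gate has strictly negative co-information for every input distribution of full support if and only if it is of type N1, N3, N4 or N5.*

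## V. Conclusion

We have classified the deterministic fixed-parity gates with any finite number $n\ge2$ of finite inputs. Beyond two inputs, every non-constant example is built from XOR, and the XOR of four bits is the last. The bound of four inputs holds for noisy gates as well.

We have not classified the negative noisy gates with three or four inputs, or the positive noisy gates with two or three. Theorem 7 applies to every balanced expression, so it may help with these cases and with other entropy inequalities on a prescribed support.

## References

[1] A. J. Bell. The co-information lattice. In *Proc. ICA*, 2003.

[2] K. J. A. Down and P. A. M. Mediano. A logarithmic decomposition and a signed measure space for entropy. arXiv:2409.03732, 2024.

[3] K. J. A. Down and P. A. M. Mediano. Algebraic representations of entropy and fixed-parity information quantities. arXiv:2409.04845, 2024.

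[4] H. Hornich. Eine Ungleichung für Vektorlängen. *Mathematische Zeitschrift*, 48, 1942.

[5] A. Jansma. Higher-order interactions and their duals reveal synergy and logical dependence beyond Shannon-information. *Entropy*, 25(4):648, 2023.

[6] T. Kaced, A. Romashchenko and N. Vereshchagin. A conditional information inequality and its combinatorial applications. arXiv:1501.04867.

[7] C. T. Li. A Poisson decomposition for information and the information-event diagram. arXiv:2307.07506, 2023.

[8] W. McGill. Multivariate information transmission. *Transactions of the IRE Professional Group on Information Theory*, 4(4):93–111, 1954.

[9] P. O. Vontobel. The Bethe permanent of a nonnegative matrix. *IEEE Transactions on Information Theory*, 59(3), 2013.

[10] P. L. Williams and R. D. Beer. Nonnegative decomposition of multivariate information. arXiv:1004.2515, 2010.

[11] R. W. Yeung. A new outlook on Shannon's information measures. *IEEE Transactions on Information Theory*, 37(3):466–474, 1991.

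## Appendix A. Background on the Measure

The co-information of variables $Y_1,\ldots,Y_m$ on $\Omega$ is $\sum_{T\neq\varnothing}(-1)^{|T|+1}H(Y_T)$, where $Y_T=(Y_i)_{i\in T}$. Its homogeneous extension to all weights is the balanced expression
$$I(Y_1;\ldots;Y_m)=\sum_{T\subseteq\{1,\ldots,m\}}(-1)^{|T|}\sum_{E\text{ a fibre of }Y_T}\varphi(p(E)),\tag{4}$$
where $Y_\varnothing$ has the single fibre $\Omega$. Denote this function by $F(p)$. For any jointly distributed finite variable $V$, put $p_v(\omega)=\mathbb P(\omega,V=v)$. The usual recursion for co-information then reads
$$I(Y_1;\ldots;Y_m;V)=I(Y_1;\ldots;Y_m)-I(Y_1;\ldots;Y_m\mid V)=F(p)-\sum_vF(p_v).\tag{5}$$

Following [2], an **atom** is a set $S\subseteq\Omega$ with $|S|\ge2$, and its measure is
$$\mu(S)=\sum_{E\subseteq S}(-1)^{|S|-|E|}\varphi(p(E)).$$
The **ideal** $J$ of $Y_1,\ldots,Y_m$ consists of the atoms on which every $Y_i$ is non-constant, and $\langle g\rangle$ denotes the set of atoms containing $g$. We use the following result of [2], restated in [3, Theorem 4]:
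$$I(Y_1;\ldots;Y_m)=\mu(J)=\sum_{S\in J}\mu(S).\tag{6}$$
An atom containing an outcome of weight zero has measure zero. In particular, the co-information vanishes if some $Y_i$ is constant on the support.

## Appendix B. Proofs for Results

Lemma 4 uses Theorem 7, so we prove it after that theorem.

### Proof of Lemma 2

Both sides vanish if some $p_i=0$. Otherwise let
$$G(t)=\mathbb P\big(\min_ip_i/\xi_i>1/t\big)=\prod_i(1-e^{-p_it})=\sum_{E\subseteq\{1,\ldots,d\}}(-1)^{|E|}e^{-p(E)t}.$$
The expectation is $\int_0^\infty G(t)t^{-2}dt$. Since $G$ is bounded and is $O(t^2)$ at zero, this equals $\int_0^\infty G'(t)t^{-1}dt$. As $\sum_E(-1)^{|E|}p(E)=0$, we have
$$G'(t)=\sum_E(-1)^{|E|}p(E)\big(e^{-t}-e^{-p(E)t}\big).$$
Frullani's integral $\int_0^\infty(e^{-t}-e^{-at})t^{-1}dt=\ln a$ gives the result. ∎

### Proof of Lemma 3

The ideal consists of the four triples and the whole space. Let $y_1\le y_2$ be the two smallest of the numbers $p_i/\xi_i$. By (6) and Lemma 2, the co-information is
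$$\mathbb E[-(3y_1+y_2)+y_1]=-\mathbb E[2y_1+y_2],$$
which is the stated formula. A minimum of linear functions is concave, so the co-information is convex in $p$. Being homogeneous, it is subadditive, and (5) gives the last claim. ∎

### Proof of Lemma 6

A term $\varphi(p(E))$ with $E\cap W=\varnothing$ contributes zero to the left side of (2). Any other term contributes
$$\sum_{\omega\in W}p_\omega\frac{(\mathbf 1_E(\omega)-p(E))^2}{p(E)}=1-p(E).$$
Balance gives $\sum_E\alpha_Ep(E)=0$, which proves (2). In particular, the index depends only on the function $\Psi$.

The first formula in (3) follows from (4). The index of $\mu(S)$ is $\sum_{E\subseteq S\setminus W}(-1)^{|S|-|E|}$, which equals $(-1)^{|S|}$ if $S\subseteq W$ and zero otherwise. The second formula follows from (6). ∎

### Proof of Theorem 7

Suppose that $\Psi$ is positive somewhere. By homogeneity it is positive somewhere on the probability simplex. Let $H$ be the entropy of the outcome, whose index at $W$ is $|W|-1$ by (3). For small $\varepsilon>0$, the function $\Psi-\varepsilon H$ has a positive maximum on the simplex, at a point $p$ with support $W$, say.

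Each line in (2) stays in the simplex for small $\tau$ of either sign, so each second derivative of $\Psi-\varepsilon H$ is non-positive. Hence
$$\chi(W)\ge\varepsilon(|W|-1).$$
Since $\Psi(p)>0$, the point $p$ is not a point mass. Thus $\chi(W)>0$ and $\Psi(p)>0$, proving part 1.

For part 2, a distribution with $\Psi(p)=0$ maximises $\Psi$, so (2) gives $\chi(W)\ge0$. ∎

### Proof of Lemma 4

Hlawka's inequality [4] states, for real $x,y,z$, that
$$|x+y|+|x+z|+|y+z|\le|x|+|y|+|z|+|x+y+z|.$$
For $u=(\alpha,\beta)$ put $m(u)=\min(\alpha/\xi_1,\beta/\xi_2)$. Since $2\min(a,b)=a+b-|a-b|$, we obtain, for all values of $\xi_1,\xi_2$,
$$m(u+v+w)+m(u)+m(v)+m(w)\le m(u+v)+m(u+w)+m(v+w).\tag{7}$$
Taking expectations proves the lemma for $\sigma=0$.

Now regard $\Lambda$ as a balanced expression in seven weights. Every support with $\sigma>0$ has index zero, so Theorem 7 proves the general case. ∎

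### Proof of Theorem 8

The eight even words form four complementary pairs. Let $W$ contain $w_j\in\{0,1,2\}$ words of the $j$th pair.

Every set containing a complementary pair belongs to $J$. A set containing none has at most four words, at pairwise distance two. If it has at most three words, then at most three coordinates vary on it, so it is not in $J$. The sum of $(-1)^{|S|}$ over all $S\subseteq W$ is zero, and the sum over those with no complementary pair is $\prod_j(1-w_j)$. Hence (3) gives
$$\chi(W)\ge-\prod_{j=1}^4(1-w_j).$$
For the whole space, (3) gives $\chi=-1+8-24+32-8=7$. Thus $\chi(W)<0$ is possible only when $W$ is the union of exactly two complementary pairs.

On such a set the four variables split into two pairs, with the members of each pair determining one another. The co-information is then a mutual information, and is non-negative. Both claims follow by applying Theorem 7 to $-I(X_1;\ldots;X_4)$. ∎

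### Proof of Theorem 9

Let $\Omega$ be the set of sixteen even words, and write $\mathcal I$ for the co-information. Permuting coordinates and adding a fixed even word both preserve $\mathcal I$. We call compositions of these maps *symmetries*.

We first decompose $\mathcal I$ and prove the inequality on three families of supports. We then show that these families include every support of positive index.

**Step 1: a decomposition.** Let $y_1,\ldots,y_4$ be the even words of length three, with complements $\bar y_j$. Label the outcomes
$$a_j=(y_j,0,0),\quad b_j=(y_j,1,1),\quad c_j=(\bar y_j,1,0),\quad d_j=(\bar y_j,0,1),$$
and call their weights $A_j,B_j,C_j,D_j$. Put $u_j=(A_j,B_j)$. A set or string of subscripts denotes a sum, so that $u_{13}=u_1+u_3$.

Describe a face of the cube $\{0,1\}^3$ by the pair $(P,P')$, where $P$ lists the $y_j$ it contains and $P'$ lists the $\bar y_j$. The faces, with signs given by their codimension, are as follows.

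| Face | $(P,P')$ | Sign |
|---|---|---|
| cube | $(1234,1234)$ | $+$ |
| squares | $(P,P^c)$, with $P$ of size two | $-$ |
| edges | $(i,j)$, with $i\ne j$ | $+$ |
| vertices | $(i,\varnothing)$ and $(\varnothing,i)$ | $-$ |

Group the terms of (4) by the face they specify in the first three coordinates. With $(\alpha,\beta,\gamma,\delta)=(A_P,B_P,C_{P'},D_{P'})$, a face contributes its sign times
$$\begin{aligned}&\varphi(\alpha+\beta+\gamma+\delta)-\varphi(\alpha+\gamma)-\varphi(\alpha+\delta)-\varphi(\beta+\gamma)-\varphi(\beta+\delta)\\&\qquad+\varphi(\alpha)+\varphi(\beta)+\varphi(\gamma)+\varphi(\delta)\\&=K(\alpha,\beta;\gamma)+K(\alpha,\beta;\delta)-K(\alpha,\beta;0)+K(\gamma,\delta;\alpha+\beta).\end{aligned}$$
When $D=0$, the co-information is therefore
$$R(A,B,C)=K(u_{1234};C_{1234})-\sum_{|P|=2}K(u_P;C_{P^c})+\sum_{i\ne j}K(u_i;C_j)-\sum_iK(u_i;0).\tag{8}$$
The table is symmetric in $P$ and $P'$, so in general
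$$\mathcal I=R(A,B,C)+R(A,B,D)-R(A,B,0)+R(C,D,A+B).\tag{9}$$

**Step 2: $\mathcal I\le0$ if the support avoids $U_0=\{a_4,b_4,c_3,c_4,d_1,d_4\}$.** In this case (8) reduces to
$$\begin{aligned}R(A,B,C)={}&\big[K(u_{123};C_{12})-K(u_3;C_{12})\big]\\&-\big[K(u_{13};C_2)-K(u_3;C_2)\big]-\big[K(u_{23};C_1)-K(u_3;C_1)\big]\\&-\big[K(u_{12};0)-K(u_1;0)-K(u_2;0)\big].\end{aligned}\tag{10}$$
We apply (1) with the same $\xi_1,\xi_2,\xi_3$ in every term. Put $m_P=\min(A_P/\xi_1,B_P/\xi_2)$ and $\gamma_j=C_j/\xi_3$, and define
$$r=m_{123}-m_{13}-m_2,\qquad\lambda=m_{12}-m_1-m_2,\qquad\rho=m_{23}-m_2-m_3.$$
Superadditivity of the minimum, together with (7), gives
$$r,\lambda,\rho\ge0,\qquad r\le\lambda+\rho.\tag{11}$$

For $m\ge m_3$ we have $(m-\gamma)_+-(m_3-\gamma)_+=(m-\max(m_3,\gamma))_+$. The first two lines of (10) are thus the expectation of
$$\big(m_{123}-\max(m_3,\gamma_1+\gamma_2)\big)_+-\big(m_{13}-\max(m_3,\gamma_2)\big)_+-\big(m_{23}-\max(m_3,\gamma_1)\big)_+.$$
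Now $x_+-y_+-z_+\le(x-y-z)_+$, and
$$\max(m_3,\gamma_1)+\max(m_3,\gamma_2)\le m_3+\max(m_3,\gamma_1+\gamma_2).$$
The quantity inside the expectation is therefore at most $(m_{123}-m_{13}-m_{23}+m_3)_+=(r-\rho)_+$. This gives the first bound below, and exchanging the subscripts $1$ and $3$ gives the second:
$$R(A,B,C)\le\mathbb E[(r-\rho)_+-\lambda],\qquad R(A,B,D)\le\mathbb E[(r-\lambda)_+-\rho].$$
Setting $C=0$ in (10) gives $R(A,B,0)=\mathbb E[r-\lambda-\rho]$. Hence the first three terms of (9) total at most
$$\mathbb E\big[(r-\rho)_++(r-\lambda)_+-r\big]=\mathbb E\max(-r,\,-\lambda,\,-\rho,\,r-\lambda-\rho),$$
which is non-positive by (11).

For the last term of (9), put $s=A+B$. Formula (8) gives
$$\begin{aligned}R(C,D,s)={}&K(C_{12},D_{23};s_{123})-K(C_2,D_2;s_{13})-K(C_1,D_3;s_2)\\&-\big[K(C_{12},D_2;s_3)-K(C_2,D_2;s_3)\big]\\&-\big[K(C_2,D_{23};s_1)-K(C_2,D_2;s_1)\big].\end{aligned}$$
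Directly from its definition, $K$ satisfies
$$K(\alpha+\alpha',\beta;\sigma)=K(\alpha,\beta;\sigma)+K(\alpha',\beta;\sigma+\alpha),$$
and the same rule in its second argument. The two brackets therefore equal $K(C_1,D_2;s_3+C_2)$ and $K(C_2,D_3;s_1+D_2)$. The first term equals
$$\begin{aligned}&K(C_2,D_2;s_{123})+K(C_1,D_3;s_{123}+C_2+D_2)\\&\quad+K(C_1,D_2;s_{123}+C_2)+K(C_2,D_3;s_{123}+D_2).\end{aligned}$$
Since $K$ is non-increasing in its last argument, each of these four terms is at most the corresponding subtracted term. Thus $R(C,D,s)\le0$, completing this step.

**Step 3: $R(A,B,C)\le0$ for all non-negative $A,B,C$.** We apply Theorem 7 to (8), as an expression in twelve weights.

Suppose that at least three of the $C_j$ are positive. The first term and the first sum of (8) then have index zero. For each $i$, at most one of the terms $K(u_i;C_j)$ has index one, and in that case $-K(u_i;0)$ has index $-1$. Such supports have non-positive index and need not be checked.

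Formula (8) is symmetric in the four subscripts, so it remains to treat $C_3=C_4=0$. Obtain $A',B'$ by replacing $(u_3,u_4)$ with $(u_3+u_4,0)$. Subtracting (10) for $A',B'$ from (8) for $A,B$ gives
$$R(A,B,C)-R(A',B',C)=\Lambda(u_1,u_3,u_4;C_2)+\Lambda(u_2,u_3,u_4;C_1).$$
The right side is non-positive by Lemma 4, and $R(A',B',C)\le0$ by Step 2 with $D=0$.

**Step 4: three families of supports.** We now know that $\mathcal I\le0$ whenever the support $W$ satisfies one of the following conditions.

- **(a)** Some pair of coordinates omits one of its four values on $W$.
- **(b)** Some level set of some $x_i\oplus x_j$, with $i\neq j$, contains at most two words of $W$.
- **(c)** $W$ avoids the image of $U_0$ under a symmetry.

In case (a), a symmetry makes $D=0$, and Step 3 applies. Case (c) is Step 2. In case (b), we may take the level set to be $\{x_4=x_5\}$. Then $R(A,B,0)$ is a co-information on at most two even words. Any two such words agree in some coordinate, so $R(A,B,0)=0$. The other three terms of (9) are non-positive by Step 3.

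**Step 5: every support of positive index satisfies (a), (b) or (c).** Suppose that $\chi(W)>0$ and that (a) fails. Let $U=\Omega\setminus W$ and $k=|U|$. Write $\pi(W)$ for the number of unordered pairs in $W$ at Hamming distance two.

Any four coordinates determine the word. Each fibre of three coordinates in $\Omega$ is a pair at distance two, and each such pair arises from exactly one triple of coordinates. Hence (3) gives
$$\chi(W)=-1+10-40+\big(10|W|-\pi(W)\big)-5|W|+|W|.$$
Every word has ten others at distance two, so $\pi(W)=80-10k+\pi(U)$. Therefore
$$\chi(W)=4k-15-\pi(U).\tag{12}$$

Join two words by an edge when they are at distance four; this is the Clebsch graph. By (12), $k\ge4$ and $U$ spans at least
$$h(k)=\binom k2-4k+16$$
edges. If $k\ge7$, a graph with $k$ vertices and exactly $h(k)$ edges has a vertex of degree at most
$$\lfloor k-9+32/k\rfloor\le k-5=h(k)-h(k-1).$$
We can thus discard edges and vertices until at most six vertices remain, while preserving the bound. Since $h(4)=h(5)=6$ and $h(6)=7$, the set $U$ contains a subgraph with at most six vertices and more edges than vertices.

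Let $g_i$ be the word whose only zero is in position $i$, and give the edge $\{x,x+g_i\}$ the label $i$. The only linear relation among these words over $\mathbb F_2$ is $g_1+\cdots+g_5=0$. Consequently there are no triangles, every 4-cycle has labels $i,j,i,j$, and every 5-cycle uses each label once.

Our subgraph has two distinct cycles. Each has at least four vertices, so they share at least two. The subgraph therefore contains two vertices joined by three internally disjoint paths. The lengths of these paths total at most seven, and any two total at least four. There are three possibilities.

- *Lengths $(2,2,2)$.* This is impossible. If one path has labels $i,j$, then any other path of length two has labels $j,i$.
- *Lengths $(1,3,3)$.* We have two 4-cycles with a common edge, so at most three labels occur. If $i,j$ are two unused labels, then $x_i\oplus x_j$ is constant on all six vertices. Its level set has eight words, so (b) holds.
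- *Lengths $(2,2,3)$.* The short paths have labels $i,j$ and $j,i$, and the long path uses the other three labels. A symmetry therefore carries the six vertices to $\{0,g_1,g_2,g_1+g_2,g_3,g_3+g_4\}$. The set $U_0$ is also of this form, with paths $c_4a_4d_4$, $c_4b_4d_4$ and $c_4d_1c_3d_4$. Hence (c) holds.

Theorem 7 now gives $\mathcal I\le0$ for all weights. Finally, (12) with $U=\varnothing$ gives $\chi(\Omega)=-15$, so the inequality is strict on full support. ∎

### Proof of Lemma 12

The only atom of the input ideal contained in $S$ is $S$ itself. By (5), (6) and Lemma 2,
$$(-1)^{|S|}I(X_1;\ldots;X_n;Z)=\mathbb E\Big[\min_{x\in S}\frac{p(x)}{\xi_x}-\sum_z\min_{x\in S}\frac{p(x)Q(z\mid x)}{\xi_x}\Big].$$
The bracket is non-negative, as we see by bounding every term of the sum at an $x$ which attains the first minimum. At the point $\xi_x=p(x)$ it equals $1-\sum_z\min_{x\in S}Q(z\mid x)$, which is positive because the rows are not all equal. By continuity it is positive on an open set, so its expectation is positive. ∎

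### Proof of Proposition 13

Write $x\sim y$ when the rows at $x$ and $y$ agree.

For part 1, the input generators of size two are the pairs which differ in every coordinate. If $x,x'$ agree in all binary coordinates, then some $y$ differs from both in every coordinate. Thus $x\sim y\sim x'$. Since $y$ has all the binary coordinates of $x$ flipped, both claims follow.

For part 2, let $x,y$ have Hamming distance between $2$ and $n-d+2$. Choose coordinates $i,j$ at which they differ, and a set $L$ of $d-2$ coordinates at which they agree. For each $l\in L$, choose an input $z^l$ which

- agrees with $y$ at $i$,
- agrees with $x$ at $j$ and on $L\setminus\{l\}$, and
- differs from $x$ in every remaining coordinate.

Every coordinate varies on the set $\{x,y\}\cup\{z^l:l\in L\}$. Removing $x$, $y$ or $z^l$ makes coordinate $i$, $j$ or $l$ constant, respectively. This set is therefore an input generator of size $d$, and $x\sim y$. In particular, rows agree at distance two, and also at distance three if $n>d$.

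Now let $x,y$ differ only in coordinate $i$. We claim that $x\sim y$ in each of the following cases.

- If $n>d$, change $x$ in two other coordinates. The result is at distance two from $x$ and three from $y$.
- If $|\mathcal X_i|\ge3$, put a third symbol in coordinate $i$ and change one other coordinate. The result is at distance two from both.
- If $|\mathcal X_j|\ge3$ for some $j\ne i$, change $y$ in coordinate $j$ to obtain $y'$. Then $x\sim y'$, and $y'\sim y$ by the previous case.

So the gate is trivial unless $n=d$ and all inputs are binary. In that case, steps of distance two connect all words with the same sum modulo two. ∎

### Proof of Theorem 14

By Lemma 12 and Proposition 13 with $d=3$, a non-trivial positive gate with $n\ge3$ has $n=3$. Taking $d=4$, a non-trivial negative gate with $n\ge4$ has $n=4$. This proves part 1.

For part 2, let the gate be negative, and apply Proposition 13 with $d=2$. With at most one binary input the gate would be trivial. Hence both inputs are binary, and the rows depend only on $x_1\oplus x_2$.

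Conversely, suppose this holds and put $Y=X_1\oplus X_2$. Then $I(Y;Z)=I(X_1,X_2;Z)$, so
$$\begin{aligned}I(X_1;X_2;Z)&=I(X_1;Z)+I(X_2;Z)+I(Y;Z)-2I(X_1,X_2;Z)\\&=I(X_1;X_2;Y;Z).\end{aligned}$$
This is non-positive by Lemma 3. ∎

### Proof of Theorem 15

*Negative gates: necessity.* If $n\ge4$, Lemma 12 and Proposition 13 with $d=4$ give N5.

If $n\le3$, the case $d=2$ shows that $f$ depends only on its binary inputs and is unchanged by flipping them all. As $f$ is non-constant, there are at least two binary inputs. If there are exactly two, we obtain N1 or N2.

If there are three, then $f$ partitions the four complementary pairs of $\{0,1\}^3$. Any two of these pairs together form a level set of some $x_i\oplus x_j$. After relabelling, the partitions of shapes $2+2$, $2+1+1$ and $1+1+1+1$ are therefore N2, N3 and N4.

For the remaining shape $3+1$, we may assume that $\{000,111\}$ is a fibre. On $S=\{000,100,010,001\}$, the variables $Z,X_1,X_2,X_3$ are then equivalent to the indicators of the four outcomes. A distribution with support $S$ has co-information $\mu(S)>0$, so this gate is not negative.

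*Negative gates: sufficiency.* Lemma 3 covers N1 and N2, and Theorem 9 covers N5. For N3 and N4, the variable $Y=X_1\oplus X_2$ is a function of $Z$, so the chain rule gives
$$I(X_1;X_2;X_3;Z)=I(X_1;X_2;X_3;Y)+I(X_1;X_2;X_3;Z\mid Y).\tag{13}$$
The first term is non-positive by Lemma 3. Given $Y=y$, the bits $X_1$ and $X_2$ determine one another, and $Z$ is either constant or equivalent to $X_1\oplus X_3$. The co-information given $Y=y$ is thus either zero or $I(X_1;X_3;X_1\oplus X_3\mid Y=y)$, which is non-positive by Lemma 3.

*Positive gates.* If $n\ge3$, Lemma 12 and Proposition 13 with $d=3$ leave only P2, which is positive by Theorem 8.

Let $n=2$. If some fibre is not a rectangle, there are inputs with $f(x',y)=f(x,y')\ne f(x,y)$. On these three inputs, $X_1,X_2,Z$ are equivalent to the indicators of the three outcomes. A distribution with this support has the co-information of a single atom of size three, which is strictly negative.

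Conversely, suppose that all fibres are rectangles. Theorem 1 of [6] states that
$$H(Z\mid X_1)+H(Z\mid X_2)\le H(Z)$$
provided that, for each pair $(x,y)$, at most one $z$ has both $\mathbb P(X_1=x,Z=z)>0$ and $\mathbb P(X_2=y,Z=z)>0$. Here any such $z$ equals $f(x,y)$. Since $H(Z\mid X_1,X_2)=0$, we obtain
$$I(X_1;X_2;Z)=H(Z)-H(Z\mid X_1)-H(Z\mid X_2)\ge0.\qquad∎$$

### Proof of Corollary 16

Such a gate is non-constant, and it is negative by continuity, so it appears in Theorem 15. Type N2 is excluded because its co-information vanishes when $X_3$ is independent of $(X_1,X_2)$.

On full support, the formula of Lemma 3 is strictly negative. This proves the claim for N1, and also for N3 and N4 through the contribution of $Y=1$ in (13). For N5 the claim is part of Theorem 9. ∎
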